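# Deciding Derivation Neutrality in CLP(ℂ) Is Equivalent to Hilbert's Tenth Problem over ℚ, Already at Arity Three

Claude

*Autonomous unpublished manuscript*

## Abstract

The non-termination criterion of Payet and Mesnard for binary CLP clauses has an operational form, based on derivation neutral (DN) filters, and a first-order logical form. They proved that the two agree when every tuple of values is described by a query. This paper studies how far that completeness result extends. For domains that are finite or can express disequality, we give a necessary and sufficient condition for the two notions of neutrality to agree.

Then we consider polynomial equations with rational coefficients over the complex numbers, a domain whose theory is decidable. There, deciding whether a filter is DN and deciding whether the operational criterion applies are both equivalent to Hilbert's tenth problem over ℚ. This holds already for recursive clauses of arity three, whereas both questions are decidable for recursive clauses of arity at most two. Undecidability at arity three follows from recent preprints on Hilbert's problem. If the constant π is allowed, it follows from a classical theorem of Denef.

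## 1 Introduction

A static non-termination analysis is usually described twice. One description speaks of derivations and explains why the analysis is sound. The other speaks of the program text and is the one that gets implemented. One would like the two to agree.

For binary clauses, the static approach goes back to De Schreye et al. (1989). Payet and Mesnard (2006) strengthened the subsumption test with *neutral argument positions*, and they developed this idea for constraint logic programming (CLP) in a series of papers (2004; 2005; 2009). In the last of these, a *filter* selects some positions and attaches a condition to them. Its neutrality is defined operationally (DN) and by two first-order formulas (DNlog).

They show that DNlog implies DN, and that the converse holds when every tuple of values is described by a query. They also show that the converse fails over the rationals with only $0$, $=$ and $\geq$. To our knowledge, these are the strongest results on the gap between the two notions. They leave two questions open. What hypothesis does completeness really need? And where DNlog is incomplete, can a better formula, or at least an algorithm, replace it?

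We answer the first question for all domains that are finite or can express disequality (Theorem 3.5). Our main contribution concerns the second. We take polynomial equations over $\mathbb C$, the algebraic domain of the language CAL (Sakai and Aiba 1989), with coefficients in a computable subfield $K$.

- For $K=\mathbb Q$, no first-order formula characterizes DN, even at arity two (Proposition 4.2).
- Failure of DN is many-one equivalent to the solvability of polynomial systems *in $K$*. So is failure of the operational criterion (Theorem 4.11).
- For $K=\mathbb Q$ and $K=\mathbb Q(\pi)$, the equivalence holds for recursive clauses of arity three (Theorem 4.7). Both problems are decidable for recursive clauses of smaller arity (Theorem 4.12).

Solvability in $\mathbb Q(\pi)$ is undecidable (Denef 1978), so three is the exact threshold for that field. Undecidability in $\mathbb Q$ was announced by OpenAI (2026), and a Diophantine definition of $\mathbb Z$ in $\mathbb Q$ by Bhargava and Burungale (2026). Only the second part of Corollary 4.13 depends on these preprints. A bound on the number of unknowns, such as the 27 of Sun (2026), would give some fixed arity by a direct reduction. Our construction reaches arity three for any number of unknowns.

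Looping itself is undecidable for one binary clause over finite trees (Devienne et al. 1993), because a long derivation can simulate a machine. Neutrality concerns a single derivation step, and its difficulty has another source: a query cannot separate an algebraic number from its conjugates. Several of our tools are classical, namely Weil's idea of restriction of scalars, the additive form of Hilbert's Theorem 90, and the Bézout inequality. The main additional steps are Lemmas 4.9 and 4.10.

Section 2 recalls the definitions. Section 3 reformulates DN and characterizes completeness. Section 4 treats the complex numbers. Section 5 obtains undecidability in a piecewise linear domain over the integers, and Section 6 concludes. Full proofs are in the appendices.

Throughout, *the lower bounds concern the criterion, not the question of whether a clause loops*.

## 2 Preliminaries

We use the framework of Payet and Mesnard (2009), in relational notation. Fix a structure $\mathcal D$ with equality and with domain $D$. Program predicate symbols of every arity are available.

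A *query* is $\langle p(\tilde t)\mid d\rangle$, where $d$ is a finite conjunction of atomic propositions. It *describes* the set of values of $\tilde t$ under the solutions of $d$. We call a subset of $D^n$ *definable* when some query describes it. Thus "definable" always means definable by an existentially quantified conjunction. Definable sets are closed under intersection, product and projection. A tuple is definable when its singleton is. The set $D^0$ has one element, and $A[S]$ denotes the image of a set $S$ under a relation $A$.

A *clause* is $r:=p(\tilde X)\leftarrow c\diamond q(\tilde Y)$. Here $\tilde X,\tilde Y$ are disjoint sequences of distinct variables, and $c$ is a satisfiable conjunction that may contain local variables. The clause is *recursive* when $p=q$, and its *arity* is then that of $p$.

Let $C$ be the relation that $c$ defines between head and body tuples. A query for $p$ that describes $S$ has a derivation step exactly when $C[S]\ne\varnothing$, and the resulting query describes $C[S]$. Every non-empty definable relation comes from a clause, so we freely write definable conditions inside clauses.

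**Definition 2.1 (Filter).** A filter $\Delta=(\tau,\delta)$ gives each predicate $p$ a set of positions $\tau(p)$ and a query $\delta(p)$ describing a non-empty set $F_p\subseteq D^{\tau(p)}$. A query for $p$ *satisfies* $\Delta$ when its projection on $\tau(p)$ is contained in $F_p$. A query $Q'$ is *$\Delta$-more general* than a query $Q$ for the same predicate when $Q'$ satisfies $\Delta$ and its projection on the remaining positions contains that of $Q$.

**Definition 2.2 (DN).** The filter $\Delta$ is *DN* for $r$ when every step $Q\Rightarrow_r Q_1$ has two properties. First, $Q_1$ satisfies $\Delta$. Second, every $Q'$ that is $\Delta$-more general than $Q$ has a step to a query that is $\Delta$-more general than $Q_1$.

Write a head tuple as $w=(u,x)$ and a body tuple as $(v,y)$, where $u$ and $v$ are the parts selected by $\tau$. Put
$$
R:=\{(u,x,y)\mid \exists v\ C(u,x,v,y)\},\qquad
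P:=\{(x,y)\mid\exists u\ R(u,x,y)\},\qquad
\Phi:=F_p\times P .
$$
We view $R$ and $\Phi$ as relations from $w$ to $y$.

**Definition 2.3 (DNlog).** The filter $\Delta$ is *DNlog* for $r$ when:

- (DNlog1) $\Phi\subseteq R$;
- (DNlog2) $C(u,x,v,y)$ implies $v\in F_q$.

The *operational criterion succeeds* on a recursive clause $r=H\leftarrow c\diamond B$ when $\langle B\mid c\rangle$ is $\Delta$-more general than $\langle H\mid c\rangle$ for some filter $\Delta$ that is DN for $r$. The *logical criterion* is the same with DNlog.

**Theorem 2.4 (Payet and Mesnard 2009, Theorems 4.19, 4.27 and 4.29).** *If the operational criterion succeeds, then $\langle H\mid c\rangle$ loops. Every DNlog filter is DN. If every tuple is definable, then every DN filter is DNlog.*

We study two decision problems.

- **Neutral:** given $r$ and $\Delta$, is $\Delta$ DN for $r$?
- **Criterion:** given a recursive clause, does the operational criterion succeed on it?

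A field is *computable* when it comes with a numbering in which its operations and equality are computable. For such a field $K$, the problem $\mathrm{H10}(K)$ asks whether a finite system of polynomial equations over $K$ has a solution in $K$. All reductions are computable many-one reductions.

## 3 When the Logical Form Is Complete

### 3.1 DN Filters and Images of Definable Sets

DNlog1 compares $\Phi$ and $R$ point by point. DN compares them only through what queries can describe.

**Lemma 3.1 (Images).** *The filter $\Delta$ is DN for $r$ if and only if DNlog2 holds and*
$$
\Phi[S]\subseteq R[S]\quad\text{for every definable set $S$ of head tuples.}\tag{N}
$$

For a recursive clause and a set of positions $\tau$, let $\Delta_\tau$ be the filter whose set $F_p$ is the projection of the body on $\tau(p)$. Call $\tau$ *eligible* when, on the remaining positions, the projection of the body contains that of the head.

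**Lemma 3.2 (Least Filters).** *The operational criterion succeeds if and only if $\Delta_\tau$ is DN for some eligible $\tau$. The same holds for the logical criterion with DNlog.*

Suppose that the theory of $\mathcal D$ is decidable. Then the logical criterion is decidable. Moreover, Neutral and Criterion are in $\Pi^0_1$, since one can search through all queries for a violation of (N).

The next lemma transfers lower bounds from Neutral to Criterion. Suppose that $0$ is a constant and that $D^*:=D\setminus\{0\}$ is non-empty and definable. Let $\Delta_1$ be the filter with $\tau(p)=\{1\}$ and $F_p=D^*$.

**Lemma 3.3 (Forced Filter).** *Let $R\subseteq D\times(D^*)^k\times D^k$ be definable. Suppose that for every $y\in D^k$ there is an $x$ with $R(0,x,y)$. Then the operational criterion succeeds on*
$$
r_R:=\ p(U,\tilde X)\leftarrow V\neq0\land R(U,\tilde X,\tilde Y)\diamond p(V,\tilde Y)
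$$
*if and only if $\Delta_1$ is DN for $r_R$.*

### 3.2 An Exact Condition

**Definition 3.4 (Density).** *Definable tuples are dense* in $\mathcal D$ when, for all definable $A,B\subseteq D^n$ with $A\not\subseteq B$, the set $A\setminus B$ contains a definable tuple.

This is a version, for queries, of the Tarski–Vaught test for elementary substructures.

**Theorem 3.5.** *If definable tuples are dense, then DN and DNlog coincide for all clauses and filters. The converse holds whenever $D$ is finite or the relation $\ne$ is definable.*

**Example 3.6.** Consider the reals with polynomial equations and inequalities over $\mathbb Q$. There are only countably many queries, so the hypothesis in Theorem 2.4 fails. However, the real algebraic numbers form an elementary substructure, and each is definable by an equation and two bounds. Hence DN and DNlog coincide, and both of our problems are decidable. For linear constraints over the reals, the same argument works with rational points.

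## 4 DN Filters over the Complex Numbers

Let $K$ be a computable subfield of $\mathbb C$. The constraint domain $\mathcal C_K$ has domain $\mathbb C$, the symbols $+,-,\times,=$, and a constant for each element of $K$. For $K=\mathbb Q$ the constants $0,1$ would suffice, and for $K=\mathbb Q(\pi)$ the constants $0,1,\pi$.

Let $\bar K\subseteq\mathbb C$ be the algebraic closure of $K$, and let $\Gamma:=\mathrm{Gal}(\bar K/K)$. A tuple over $\bar K$ is called *algebraic*. We use three standard facts (see Marker 2002, Section 3.2).

1. Quantifiers can be eliminated effectively, so the theory of $\mathcal C_K$ is decidable. In any field, $f\ne0$ means $\exists z\,(fz=1)$, and a disjunction of two systems of equations is expressed by their pairwise products. So every first-order formula yields a definable set, effectively.
2. Every non-empty definable set has an algebraic point, and its algebraic points are permuted by $\Gamma$.
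3. The $\Gamma$-orbit of an algebraic tuple $a$ is definable. Indeed, write $K(a)=K(\theta)$ and $a=h(\theta)$, with $h$ a tuple of polynomials over $K$. The orbit is $\{h(t)\mid\mu(t)=0\}$, where $\mu$ is the minimal polynomial of $\theta$.

### 4.1 Conjugate Values

**Example 4.1.** In $\mathcal C_{\mathbb Q}$, take a positive integer $m$ and the clause
$$
p(U,X)\leftarrow U^2=m\land V=U\land Y=U\diamond p(V,Y).
$$
Let $\tau(p)=\{1\}$ and $F_p=\{\pm\sqrt m\}$. Then DNlog2 holds and $\Phi=F_p\times\mathbb C\times F_p$, so DNlog1 fails.

If $m$ is a square, the set $\{\sqrt m\}\times\mathbb C$ violates (N). Otherwise, a query that allows one root as its first argument also allows the other, and (N) holds. So the filter is DN exactly when $m$ is not a square.

This already rules out any repair of DNlog within first-order logic.

**Proposition 4.2.** *In $\mathcal C_{\mathbb Q}$, no first-order sentence with additional relation symbols for $C$ and $F_p$ characterizes DN for recursive clauses of arity two and $\tau(p)=\{1\}$.*

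In general, it is enough to test (N) on orbits.

**Definition 4.3 (Witness).** A *witness* is an algebraic point $(w,y)\in\Phi$ such that $(w,\gamma y)\notin R$ for every $\gamma\in\Gamma$.

**Lemma 4.4.** *In $\mathcal C_K$, condition (N) fails if and only if there is a witness.*

### 4.2 From Equations to Clauses

**Lemma 4.5.** *Let $W\subseteq(\mathbb C^*)^{k+1}\times\mathbb C^k$ be definable, and put $R:=(\mathbb C\times(\mathbb C^*)^k\times\mathbb C^k)\setminus W$. The following are equivalent:*

1. *the filter $\Delta_1$ is not DN for $r_R$;*
2. *the operational criterion fails on $r_R$;*
3. *there are algebraic $w,y$ with $(w,\gamma y)\in W$ for every $\gamma\in\Gamma$.*

**Example 4.6.** Take a polynomial system over $K$ and replace each unknown by a difference of two non-zero unknowns. Let $A\subseteq(\mathbb C^*)^k$ be the resulting solution set, and put
$$W:=\{(u,x,y)\mid u\ne0,\ x\in A,\ y=x\}.$$
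Condition 3 says that $A$ has an algebraic point fixed by $\Gamma$, that is, a point over $K$. Hence $\mathrm{H10}(K)$ reduces to the complements of Neutral and Criterion.

In this example the arity grows with the number of unknowns. Our main lower bound removes that dependence.

**Theorem 4.7 (Arity Three).** *Suppose that $K\cap\bar{\mathbb Q}=\mathbb Q$. Then $\mathrm{H10}(K)$ reduces to the complements of Neutral and of Criterion in $\mathcal C_K$, restricted to recursive clauses of arity three.*

The proof has two ingredients. The first packs all the unknowns into one number. Call a polynomial
$$f(T,X)=f^{(2)}(T)X^2+f^{(1)}(T)X+f^{(0)}(T)$$
*admissible* when $f(0,X)=0$ and $f^{(1)},f^{(2)}$ are linearly independent.

**Lemma 4.8 (Packing).** *Suppose that $K\cap\bar{\mathbb Q}=\mathbb Q$. From a polynomial system over $K$ one can compute a prime $\ell\geq5$ and an admissible $f\in L[T,X]$, where $L=K(\zeta)$ for a primitive $\ell$-th root of unity $\zeta$, with the following property. The system is solvable in $K$ if and only if some $\xi\in L$ satisfies*
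$$\mathrm{Tr}_{L/K}\,f(T,\xi)=0,$$
*the trace being taken coefficientwise. Every such $\xi$ is non-zero.*

At arity three, $y$ has two coordinates. One will hold a primitive element of a Galois extension, which tells $W$ which conjugate it is looking at. The other will hold a single number $\eta$. The head has room for these two numbers and for $\xi$.

So $W$ can prescribe differences $\gamma\eta-\eta$ as polynomials in $\xi$. It cannot directly compare $\xi$ with its conjugates, or add up a trace. The second ingredient shows that suitable differences force both $\xi\in L$ and the trace equation.

Let $n\geq3$, and let $B$ be a set of $ns$ complex numbers, called *tokens*. A *placement* is a map $\omega:B\to\mathbb Z/n$ that puts $s$ tokens at each site. Let $\Omega$ be the set of placements. An *$i$-swap* of $\omega$ is a pair $(b,b')$ with $b$ at site $i$ and $b'$ at site $i+1$. Exchanging them gives a placement $\omega^{bb'}$.

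Given polynomials $f_i(T,X)$ for $i\in\mathbb Z/n$ and a function $g:\Omega\to\mathbb C$, we say that $\xi$ *fits $g$ at $(i,\omega)$* when
$$
g(\omega^{bb'})-g(\omega)=f_i(b,\xi)-f_i(b',\xi)\quad\text{for every $i$-swap $(b,b')$ of $\omega$.}
$$

**Lemma 4.9 (Swaps).** *Let the $f_i$ be admissible and of degree at most $e$ in $T$, and let $s\geq2e+4$. Suppose that some number fits $g$ at every $(i,\omega)$. Then that number is unique and depends only on $i$. Writing it $\xi_i$, we have*
$$\sum_{i\in\mathbb Z/n}f_i(T,\xi_i)=0 .$$

The idea is that disjoint swaps commute. This forces both the change of $\xi$ under a swap and the square of that change to be antisymmetric polynomials in the two tokens, so the change is zero. Going around the ring of sites then gives the sum. In the proof of Theorem 4.7, the values of $g$ are the conjugates of $\eta$, and the equations at one pair $(i,\omega)$ imply all the others by conjugation.

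### 4.3 From Clauses to Equations

A witness may have large degree over $K$. To express its existence by one polynomial system, we need a bound on that degree.

**Lemma 4.10 (Small Orbits).** *Let $E\subseteq\mathbb C^n\times\mathbb C^n$ be given by a Boolean combination of polynomial equations over $K$. Let $d\geq1$ bound the sum of their degrees. If some $\Gamma$-orbit $O\subseteq\bar K^n$ satisfies $O\times O\subseteq E$, then so does one with at most $d^n$ points.*

We first enlarge $O$ to a variety of small degree on which almost all pairs lie in $E$. A general linear section of that variety then contains the required orbit.

**Theorem 4.11.** *For every computable subfield $K$ of $\mathbb C$, the complements of Neutral and of Criterion in $\mathcal C_K$ are many-one equivalent to $\mathrm{H10}(K)$.*

### 4.4 The Arity Threshold

**Theorem 4.12.** *Suppose that polynomials in $K[T]$ can be factored effectively. Then Neutral is decidable in $\mathcal C_K$ when at most one body position lies outside $\tau$. Both Neutral and Criterion are decidable for recursive clauses of arity at most two.*

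Effective factorization is classical over $\mathbb Q$ and over $\mathbb Q(\pi)\cong\mathbb Q(t)$. Denef (1978) proved that, for any formally real field $k$, solvability in $k(t)$ of polynomial equations over $\mathbb Z[t]$ is undecidable. Theorems 4.7 and 4.12 therefore give the following.

**Corollary 4.13.** *Consider Neutral and Criterion on recursive clauses of arity at most $a$.*

1. *In $\mathcal C_{\mathbb Q(\pi)}$, each is decidable if and only if $a\le2$.*
2. *The same holds in $\mathcal C_{\mathbb Q}$, given that $\mathrm{H10}(\mathbb Q)$ is undecidable (OpenAI 2026). Given that $\mathbb Z$ is Diophantine in $\mathbb Q$ (Bhargava and Burungale 2026), both are $\Pi^0_1$-complete for $a\geq3$.*

## 5 A Piecewise Linear Domain

Multiplication in the constraints is not needed for undecidability. Let $\mathcal Z_{\max}$ be the integers with $0,+,-,\max,=,<$. Its theory is decidable, being part of Presburger arithmetic. Here a query that allows a tuple also allows all its positive multiples, and these take the place of conjugates.

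**Theorem 5.1.** *In $\mathcal Z_{\max}$, Neutral and Criterion are $\Pi^0_1$-complete, already for recursive clauses of some fixed arity.*

Adding the constant $1$ makes both problems decidable, by Theorem 2.4 and Lemma 3.2. Yet this addition does not change the relations expressible in first-order logic.

## 6 Conclusion

For domains that are finite or can express disequality, the completeness theorem of Payet and Mesnard extends exactly as far as density of definable tuples. Beyond that condition, decidability of the theory does not make the operational criterion decidable.

With rational coefficients, polynomial constraints show both behaviours. Over $\mathbb R$ the logical form is complete. Over $\mathbb C$ the operational form is decidable up to arity two, and it is equivalent to Hilbert's tenth problem over $\mathbb Q$ as soon as arity three is allowed. We have not determined the least undecidable arity for $\mathcal Z_{\max}$.

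## Appendix A – Proofs for Section 3

### A.1 – Lemma 3.1

Let $u$ have $j$ coordinates and $x$ have $k$. For a set $S$ of head tuples, let $\mathrm{pr}\,S$ be its projection on $x$. If $S\subseteq F_p\times D^k$, then
$$\Phi[S]=P[\mathrm{pr}\,S]=R[D^j\times\mathrm{pr}\,S].$$

(⇒) The most general query for $p$ has a step, whose result must satisfy $\Delta$. This is DNlog2.

For (N), intersecting $S$ with $F_p\times D^k$ preserves $\Phi[S]$ and can only shrink $R[S]$. So assume that $S\subseteq F_p\times D^k$ and $\Phi[S]\ne\varnothing$. A query describing $D^j\times\mathrm{pr}\,S$ then has a step, and a query describing $S$ is $\Delta$-more general than it. DN gives $R[S]\supseteq R[D^j\times\mathrm{pr}\,S]=\Phi[S]$.

(⇐) By DNlog2, the result of every step satisfies $\Delta$. Let $Q$ describe $S_0$ and have a step. Let $Q'$ describe $S$ and be $\Delta$-more general than $Q$. Then $S\subseteq F_p\times D^k$ and $\mathrm{pr}\,S_0\subseteq\mathrm{pr}\,S$, so
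$$\varnothing\ne R[S_0]\subseteq P[\mathrm{pr}\,S]=\Phi[S]\subseteq R[S].$$
Thus $Q'$ has a step, and its result is $\Delta$-more general than that of $Q$. ∎

### A.2 – Lemma 3.2

The body is $\Delta$-more general than the head exactly when $\tau$ is eligible and DNlog2 holds. For fixed $\tau$, the filter $\Delta_\tau$ has the least set $F_p$ satisfying DNlog2. Shrinking $F_p$ shrinks $\Phi$, so it preserves both (N) and DNlog1. ∎

### A.3 – Lemma 3.3

The body of $r_R$ describes $D^*\times D^k$. Its head describes a subset of $D\times(D^*)^k$ that contains a tuple with first coordinate $0$. So $\tau$ is eligible exactly when $1\in\tau(p)$.

Suppose that $\tau(p)$ contains some $i>1$. Let $S$ be the set of all tuples whose $i$-th coordinate is $0$. A query describing $S$ has no step. But for $\Delta_\tau$ we have $\Phi[S]\ne\varnothing$, since $F_p$ allows $0$ at position $i$. So $\Delta_\tau$ violates (N).

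The only remaining case in Lemma 3.2 is $\tau(p)=\{1\}$, for which $\Delta_\tau=\Delta_1$. ∎

### A.4 – Theorem 3.5

Assume density. If $\Phi\not\subseteq R$, choose a definable $(w,y)\in\Phi\setminus R$. Then $S=\{w\}$ violates (N). By Lemma 3.1, DN implies DNlog.

Conversely, assume that DN implies DNlog. Let $A\not\subseteq B$ be definable.

*Step 1: $A\setminus B$ has a non-empty definable subset.* This is clear if $B=\varnothing$. Otherwise consider
$$p(\tilde U)\leftarrow \tilde U\in B\land\tilde V\in A\diamond p(\tilde V),$$
with all positions selected and $F_p=A$. DNlog2 holds, $\Phi=A$ and $R=B$. The filter is not DNlog, so (N) fails. Thus some definable $S$ meets $A$ but not $B$. Take $S\cap A$.

*Step 2: every non-empty definable $E\subseteq D$ has a definable element.* Suppose not. Then every non-empty definable subset of $E$ has at least two elements. If $\ne$ is definable, consider
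$$p(U,X)\leftarrow U\in E\land V\in E\land Y\in E\land U\ne Y\diamond p(V,Y),$$
with $\tau(p)=\{1\}$ and $F_p=E$. DNlog2 holds and $\Phi=E\times D\times E\not\subseteq R$. A non-empty definable $S\subseteq E\times D$ has at least two first coordinates, so $R[S]=E$. The filter is therefore DN but not DNlog, a contradiction.

If instead $D$ is finite, replace $E$ by a minimal non-empty definable subset, and use $U=Y$ in place of $U\ne Y$. The first projection of $S$ is now all of $E$, and the same contradiction follows.

Finally, apply Step 2 to the first projection of the set from Step 1, and fix that coordinate to the element obtained. The set stays non-empty and definable. Repeating this for each coordinate gives a definable tuple in $A\setminus B$. ∎

## Appendix B – Proofs for Section 4

### B.1 – Proposition 4.2

Substitute the formulas of Example 4.1 for $C$ and $F_p$, leaving $m$ as a free variable. By quantifier elimination, the result defines a finite or cofinite subset of $\mathbb C$. It would have to contain every positive non-square integer and no positive square, which is impossible. ∎

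### B.2 – Lemma 4.4 and Lemma 4.5

Suppose that $S$ violates (N). The set
$$\{(w,y)\in\Phi\mid w\in S,\ y\notin R[S]\}$$
is non-empty and definable, so it has an algebraic point $(w,y)$. The complement of $R[S]$ is definable, so it contains every $\gamma y$. Hence $(w,y)$ is a witness.

Conversely, given a witness, let $S$ be the orbit of $w$. Then $y\in\Phi[S]$. If $(\gamma w,y)$ were in $R$, then $(w,\gamma^{-1}y)$ would be too. So $y\notin R[S]$. This proves Lemma 4.4.

In Lemma 4.5, $R(0,x,y)$ holds for all $x\in(\mathbb C^*)^k$ and all $y$. So Lemma 3.3 gives the equivalence of 1 and 2. For $\Delta_1$, DNlog2 holds, $\Phi=(\mathbb C^*)^{k+1}\times\mathbb C^k$ and $\Phi\setminus R=W$. Thus condition 3 says that a witness exists, and Lemmas 3.1 and 4.4 apply. ∎

### B.3 – Lemma 4.8

By adding unknowns, make all equations of degree at most two in $z_1,\dots,z_m$. With $z_0:=1$, each is a linear equation in the products $z_iz_j$, for $0\le i\le j\le m$.

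Put $d_i:=2^i-1$. The sums $d_i+d_j$ with $i\le j$ are distinct. Choose a prime $\ell\geq5$ with $2d_m\le\ell-2$. Since $K\cap\bar{\mathbb Q}=\mathbb Q$, the powers $1,\zeta,\dots,\zeta^{\ell-2}$ form a basis of $L$ over $K$. Write $[\xi]_k$ for the coordinate of $\xi$ on $\zeta^k$. Consider these equations on $\xi\in L$, in this order:

- $[\xi]_0=1$;
- $[\xi^2]_0=1$;
- $[\xi]_k=0$ for each $k\notin\{d_0,\dots,d_m\}$;
- the given equations, with $z_i^2$ replaced by $[\xi^2]_{2d_i}$ and $z_iz_j$ by $\frac12[\xi^2]_{d_i+d_j}$ for $i<j$.

Their solutions are exactly the numbers $\sum_{i=0}^m z_i\zeta^{d_i}$, where $z$ solves the system in $K$. None of them is zero.

Let $e$ be the number of these equations. The trace form is non-degenerate, so linear algebra puts the $j$-th equation in the form
$$\mathrm{Tr}_{L/K}(\alpha_j\xi^2+\beta_j\xi+\kappa_j)=0,\qquad \alpha_j,\beta_j,\kappa_j\in L,$$
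with $\alpha_1=0\ne\beta_1$ and $\alpha_2\ne0=\beta_2$. Then
$$f(T,X):=\sum_{j=1}^eT^j(\alpha_jX^2+\beta_jX+\kappa_j)$$
is admissible and has the required property. ∎

### B.4 – Lemma 4.9

*Step 1: two swaps determine the fitting number.* Fix $(i,\omega)$ and forbid any two tokens. Choose a permitted token $b'$ at site $i+1$. As $b$ ranges over the permitted tokens at site $i$, the vectors
$$\big(f_i^{(1)}(b)-f_i^{(1)}(b'),\ f_i^{(2)}(b)-f_i^{(2)}(b')\big)$$
span $\mathbb C^2$. Otherwise a non-trivial combination of $f_i^{(1)}$ and $f_i^{(2)}$ would take one value on at least $s-2>e$ points. It would be constant, hence zero because it vanishes at $0$. This contradicts admissibility.

So there are permitted tokens $b_1,b_2$ at site $i$ such that $1$ and the polynomials
$$D_k(X):=f_i(b_k,X)-f_i(b',X),\qquad k=1,2,$$
span all polynomials of degree at most two. If $\xi$ fits, then $g$ determines $D_1(\xi)$ and $D_2(\xi)$, and hence $\xi$. Denote this number by $\xi_i(\omega)$.

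*Step 2: no swap changes $\xi_i$.* Fix any $j$ and a $j$-swap $(a_0,a_0')$ of $\omega$. Choose $b_1,b_2,b'$ as in Step 1, with $a_0,a_0'$ forbidden. Let $(a,a')$ be any $j$-swap of $\omega$ that avoids $b_1,b_2,b'$. Put $\xi:=\xi_i(\omega)$ and $\xi':=\xi_i(\omega^{aa'})$.

The swaps $(a,a')$ and $(b_k,b')$ are disjoint. Each remains available after the other, and both orders give the same placement. Comparing the change of $g$ along the two orders gives
$$D_k(\xi')-D_k(\xi)=h_k(a)-h_k(a'),$$
where
$$h_k(T):=f_j\big(T,\xi_j(\omega^{b_kb'})\big)-f_j\big(T,\xi_j(\omega)\big).$$
The polynomials $h_k$ have degree at most $e$ and do not depend on $(a,a')$.

Both $X-\xi$ and $(X-\xi)^2$ are linear combinations of the two polynomials $D_k(X)-D_k(\xi)$. So there are polynomials $h,h^*$ of degree at most $e$, independent of $(a,a')$, with
$$\xi'-\xi=h(a)-h(a'),\qquad(\xi'-\xi)^2=h^*(a)-h^*(a').$$
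The equation
$$\big(h(T)-h(T')\big)^2=h^*(T)-h^*(T')$$
therefore holds on a grid with at least $s-3>2e$ values for each variable. Hence it is a polynomial identity. Its left side is symmetric in $T,T'$ and its right side is antisymmetric, so both vanish. Thus $\xi'=\xi$, in particular for the swap $(a_0,a_0')$.

The $j$-swaps with $0\le j\le n-2$ already connect $\Omega$. To see this, list the tokens site by site. Adjacent transpositions generate all reorderings of the list, and each either fixes the placement or is such a swap. So $\xi_i(\omega)$ is a constant $\xi_i$.

*Step 3: the sum vanishes.* Represent the sites by $0,\dots,n-1$. For $0\le i\le n$ put $\psi_i(T):=\sum_{j<i}f_j(T,\xi_j)$. The function
$$g(\omega)-\sum_{b\in B}\psi_{\omega(b)}(b)$$
is unchanged by $j$-swaps with $j\le n-2$, so it is constant. For an $(n-1)$-swap $(b,b')$, this gives
$$f_{n-1}(b,\xi_{n-1})-f_{n-1}(b',\xi_{n-1})=-\psi_{n-1}(b)+\psi_{n-1}(b'),$$
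that is, $\psi_n(b)=\psi_n(b')$. There are $s>e$ choices of $b$, so $\psi_n$ is constant. Finally, $\psi_n(0)=0$. ∎

### B.5 – Theorem 4.7

Given a system, take $\ell,\zeta,L,f$ from Lemma 4.8, and let $e$ bound the degree of $f$ in $T$. Put $n:=\ell-1$ and let $\rho$ generate $\mathrm{Gal}(L/K)$. The polynomials $f_i:=\rho^if$ are admissible. Choose a multiple $s$ of $\ell$ with $s\geq2e+4$.

*The field.* Let $B$ be the set of roots of $T^{ns}-T-1$. This polynomial has the full symmetric group on its $ns$ roots as Galois group over $\mathbb Q$ (Osada 1987). Its derivative is $-1$ modulo $\ell$, so $\ell$ is unramified in $\mathbb Q(B)$. As $\ell$ is totally ramified in $\mathbb Q(\zeta)$, these two fields meet in $\mathbb Q$. Since also $K\cap\bar{\mathbb Q}=\mathbb Q$, the field $M:=K(\zeta,B)$ has Galois group
$$G=\langle\rho\rangle\times\mathrm{Sym}(B)$$
over $K$.

An element $\gamma=(\rho^i,\sigma)$ acts on placements by $(\gamma\omega)(\sigma b):=\omega(b)+i$. The subgroup $\mathrm{Sym}(B)$ is transitive on $\Omega$, and the transposition $(b\,b')$ sends $\omega$ to $\omega^{bb'}$. Fix a placement $\omega_0$, and let $H$ be its stabilizer in $G$.

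*The clause.* Compute a primitive element $\theta$ of the number field $\mathbb Q(\zeta,B)$ and its minimal polynomial $\mu$, which stays irreducible over $K$. Compute polynomials $J_\gamma\in\mathbb Q[T]$ and $E_{bb'}\in K[T,X]$ with
$$J_\gamma(\theta)=\gamma\theta,\qquad E_{bb'}(\theta,X)=f(b,X)-f(b',X).$$
Let $W$ be the set of pairs $\big((t,\xi,\eta),(t',\eta')\big)$ satisfying:

- $\mu(t)=\mu(t')=0$ and $\xi\eta\ne0$;
- for each $\gamma\in H$: if $t'=J_\gamma(t)$, then $\eta'=\eta$;
- for each $0$-swap $(b,b')$ of $\omega_0$: if $t'=J_{(b\,b')}(t)$, then $\eta'=\eta+E_{bb'}(t,\xi)$.

Since $\mu(0)\ne0$, we have $W\subseteq(\mathbb C^*)^3\times\mathbb C^2$. Lemma 4.5 gives a recursive clause of arity three. It remains to show that condition 3 of that lemma holds exactly when the system is solvable.

That condition is preserved when $w$ and $y$ are conjugated separately. So we may assume that both have first coordinate $\theta$. The implication for $1\in H$ then forces $\eta'=\eta$ and $\eta\in M$. Hence condition 3 is equivalent to the following statement.

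> (∗) There are a non-zero $\xi\in\bar K$ and a non-zero $\eta\in M$ fixed by $H$ such that, for every $0$-swap $(b,b')$ of $\omega_0$,
> $$(b\,b')\eta-\eta=f(b,\xi)-f(b',\xi).$$

*A solution gives (∗).* Let $\xi\in L$ be as in Lemma 4.8. By the additive form of Hilbert's Theorem 90, every element of $L$ with trace zero has the form $\rho z-z$. So $f(T,\xi)=(\rho h)(T)-h(T)$ for some $h\in L[T]$. Put
$$\eta:=\sum_{b\in B}(\rho^{\omega_0(b)}h)(b).$$
For $\gamma\in G$, the number $\gamma\eta$ is the same sum with $\gamma\omega_0$ in place of $\omega_0$. So $H$ fixes $\eta$. A $0$-swap $(b,b')$ changes the sum by $(\rho h-h)(b)-(\rho h-h)(b')$, as required. If $\eta=0$, add $1$ to it.

*(∗) gives a solution.* Define $g:\Omega\to M$ by $g(\gamma\omega_0):=\gamma\eta$. This is well defined because $H$ fixes $\eta$, and it satisfies $g(\gamma\omega)=\gamma g(\omega)$. By (∗), $\xi$ fits $g$ at $(0,\omega_0)$.

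Let $\gamma\in\Gamma$ restrict to $(\rho^i,\sigma)$ on $M$. Then $\sigma$ maps the $0$-swaps of $\omega_0$ onto the $i$-swaps of $\gamma\omega_0$. Applying $\gamma$ to the equations of (∗) shows that $\gamma\xi$ fits $g$ at $(i,\gamma\omega_0)$. Every pair $(i,\omega)$ arises in this way, because $\mathrm{Sym}(B)$ is transitive.

By Lemma 4.9, $\gamma\xi=\xi_i$ depends only on $i$. In particular, every $\gamma$ that fixes $L$ fixes $\xi$. So $\xi\in L$ and $\xi_i=\rho^i\xi$. The same lemma now gives
$$\mathrm{Tr}_{L/K}\,f(T,\xi)=\sum_if_i(T,\xi_i)=0 .$$
By Lemma 4.8, the system is solvable in $K$. ∎

### B.6 – Lemma 4.10

We work over $\bar K$ and use two standard facts about an irreducible affine variety $Z$ of dimension $k$ (see Heintz 1983).

- If a polynomial $h$ does not vanish identically on $Z$, the components of $Z\cap\{h=0\}$ have dimension $k-1$, and their degrees sum to at most $\deg h\cdot\deg Z$.
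- For all affine maps $\lambda:\bar K^n\to\bar K^k$ in a dense open set, $Z\cap\lambda^{-1}(0)$ has exactly $\deg Z$ points.

*Step 1: a variety of small degree.* Fix $a\in O$. Consider pairs $(K',Z)$ where $K'/K$ is finite, $Z\ni a$ is an irreducible closed subvariety of $\bar K^n$ stable under $\Gamma':=\mathrm{Gal}(\bar K/K')$, and
$$[K':K]\deg Z\le d^{\,n-\dim Z}.$$
One such pair is $(K,\bar K^n)$. Choose one with $k:=\dim Z$ minimal. We claim that every polynomial of degree at most $d$ that vanishes on $\Gamma'a$ vanishes on $Z$.

The polynomials of degree at most $d$ vanishing on $\Gamma'a$ form a $\Gamma'$-stable vector space. Its reduced echelon basis is fixed by $\Gamma'$, so it has coefficients in $K'$. If the claim fails, some basis element $h$ does not vanish identically on $Z$.

Let $Z'$ be a component of $Z\cap\{h=0\}$ through $a$, and let $K''$ be the fixed field of its stabilizer in $\Gamma'$. The $[K'':K']$ conjugates of $Z'$ under $\Gamma'$ are components of the same degree. Hence $[K'':K']\deg Z'\le d\deg Z$. The pair $(K'',Z')$ contradicts minimality, which proves the claim.

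Let $Z_1,\dots,Z_m$ be the $\Gamma$-conjugates of $Z$. Then $m\le[K':K]$, so $m\deg Z\le d^n$. By conjugation, a polynomial of degree at most $d$ that vanishes on $O_i:=O\cap Z_i$ vanishes on $Z_i$. If $k=0$, then $|O|=m\le d^n$ and we are done. So assume $k>0$.

*Step 2: almost all pairs lie in $E$.* Among the polynomials describing $E$, let $g_{ij}$ be the product of those that do not vanish identically on $Z_i\times Z_j$. This variety is irreducible, so $g_{ij}$ does not vanish identically on it. Nor does it vanish on all of $O_i\times O_j$: otherwise Step 1, applied to each argument in turn, would make it vanish on $Z_i\times Z_j$.

All points of $Z_i\times Z_j$ with $g_{ij}\ne0$ satisfy the same equations from the description of $E$. One of them lies in $O\times O\subseteq E$, so all of them lie in $E$. The same argument applies on $Z_i$ to the polynomials restricted to the diagonal. Writing $\hat Z:=\bigcup_iZ_i$, the sets
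$$N_2:=(\hat Z\times\hat Z)\setminus E,\qquad N_1:=\{x\in\hat Z\mid(x,x)\notin E\}$$
therefore have dimensions less than $2k$ and $k$ respectively.

*Step 3: a linear section.* Vanishing at one given point imposes $k$ independent linear conditions on an affine map $\lambda:\bar K^n\to\bar K^k$. Vanishing at two distinct points imposes $2k$. By a dimension count, the maps that vanish at a point of $N_1$, or at both points of an off-diagonal pair in $N_2$, lie in a proper closed set.

Since $K$ is infinite, we can choose $\lambda$ over $K$ outside that set, with exactly $\deg Z$ zeros on each $Z_i$. Then $S:=\hat Z\cap\lambda^{-1}(0)$ is non-empty and $\Gamma$-stable. It has at most $d^n$ points, and $S\times S\subseteq E$. Take any orbit in $S$. ∎

### B.7 – Theorem 4.11

Example 4.6 gives the reductions from $\mathrm{H10}(K)$. For the converse, take a clause and a filter. If DNlog2 fails, which is decidable, output a solvable system. Otherwise compute a quantifier-free description of
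$$E:=\{((w,y),(w',y'))\mid(w,y)\in\Phi,\ (w,y')\notin R\}\subseteq\mathbb C^n\times\mathbb C^n .$$
An algebraic point is a witness exactly when its orbit $O$ satisfies $O\times O\subseteq E$.

Let $d$ be as in Lemma 4.10. If a witness exists, that lemma and fact 3 of Section 4 give an integer $1\le m\le d^n$, a monic $\mu\in K[T]$ of degree $m$, and a tuple $h\in K[T]^n$ of degrees less than $m$, such that
$$\forall t,t'\in\mathbb C\quad\big(\mu(t)=\mu(t')=0\ \rightarrow\ (h(t),h(t'))\in E\big).$$
Conversely, given such data, $h(t)$ is a witness for any root $t$ of $\mu$.

For each $m$, eliminate the quantifiers from this condition, treating the coefficients of $\mu$ and $h$ as free variables. Take the disjunction over $m$, and turn it into a system of equations as in fact 1. By Lemmas 3.1 and 4.4, this system is solvable in $K$ exactly when the filter is not DN.

For Criterion, compute the eligible sets $\tau$ and conjoin the systems for the filters $\Delta_\tau$, using disjoint unknowns. By Lemma 3.2, the result is solvable exactly when the criterion fails. ∎

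### B.8 – Theorem 4.12

DNlog2 is decidable, so it suffices to decide whether a witness exists. If $y$ has no coordinates, one exists exactly when $\Phi\not\subseteq R$.

Suppose that $y$ has one coordinate, and let $Y\subseteq\mathbb C$ be the projection of $\Phi\setminus R$ on it. Quantifier elimination gives a non-zero polynomial over $K$ that vanishes on $Y$ or on its complement, and tells us which.

If $Y$ is cofinite, it contains some $y\in K$. Choose an algebraic $w$ with $(w,y)\in\Phi\setminus R$. This is a witness, since $\Gamma$ fixes $y$.

If $Y$ is finite, factor the polynomial. The last coordinate of any witness lies in $Y$. So a witness exists exactly when, for some irreducible factor $\mu$,
$$\exists w\,\exists y\,\big(\mu(y)=0\land\Phi(w,y)\land\forall y'\,(\mu(y')=0\rightarrow\neg R(w,y'))\big).$$
This is decidable.

For a recursive clause of arity at most two, either $y$ has at most one coordinate or $\tau(p)=\varnothing$. In the latter case $\Phi=R$ and the filter is DN. Lemma 3.2 then gives the statement for Criterion. ∎

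## Appendix C – Proof of Theorem 5.1

Membership in $\Pi^0_1$ was noted after Lemma 3.2. For hardness we use two properties of $\mathcal Z_{\max}$.

First, multiplication by a positive integer preserves all atomic propositions. So every definable set is closed under it.

Second, every existential formula gives a definable set, effectively. Write its quantifier-free part as a positive combination of conditions $t\le0$ and $t<0$. Introduce one existential variable $Z>0$ and replace each $t<0$ by $t+Z\le0$. Conjunction and disjunction of such conditions are expressed by $\max$ and by $\min(a,b)=-\max(-a,-b)$. Finally, $t\le0$ means $\max(t,0)=0$.

By the Davis–Putnam–Robinson–Matiyasevich theorem, every recursively enumerable set is Diophantine (Matiyasevich 1993). Hence, for some fixed $m$, it is $\Sigma^0_1$-complete to decide whether a system of the following kind has a solution in positive integers $z_0,\dots,z_m$. It consists of $z_0=1$, homogeneous linear equations with integer coefficients, and equations $z_iz_j=z_l$. The input $N$ enters through the linear equation $z_1=Nz_0$.

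Given such a system, call $y\in\mathbb Z^{m+1}$ *good* when it is positive, satisfies the linear equations and has $y_0=1$. Being not good is an existential condition, since $y_0>1$ means $\exists z\,(0<z<y_0)$. Define
$$A(x,y)\ :\Longleftrightarrow\ y\text{ is not good}\ \lor\bigvee_{z_iz_j=z_l}(x_0=y_i\land x_j\ne y_l),$$
$$R(u,x,y)\ :\Longleftrightarrow\ x\text{ is positive}\ \land\big(A(x,y)\lor(u=0\land x=y)\big).$$
Lemma 3.3 applies: take $x=y$ if $y$ is good, and any positive $x$ otherwise. For $\Delta_1$, DNlog2 holds and
$$\Phi(u,x,y)\iff u\ne0\ \land\ x\text{ is positive}\ \land\big(A(x,y)\lor x=y\big).$$
It remains to show that (N) fails exactly when the system is solvable.

Let $a$ be a solution. The set $S:=\{(u,ka)\mid u\ne0,\ k\geq1\}$ is definable, by $U\ne0$, $X_0>0$ and the equations $X_i=a_iX_0$. We have $a\in\Phi[S]$. Moreover, $A(ka,a)$ never holds, since $a$ is good and $k=a_i$ implies $ka_j=a_l$. So $a\notin R[S]$.

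Conversely, let $S$ be definable and $a\in\Phi[S]\setminus R[S]$. Then $a$ is good and $(u,a)\in S$ for some $u\ne0$. So $(ku,ka)\in S$ for every $k\geq1$, and $A(ka,a)$ fails for all these $k$. For each equation $z_iz_j=z_l$, the choice $k=a_i$ gives $a_ia_j=a_l$. Hence $a$ is a solution. ∎
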